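# Sensing Topologies for Angle-Based Formation Tracking of Every Nondegenerate Planar Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which sensing topologies let planar agents with two leaders track an angle-constrained formation of *every* nondegenerate shape, and not only of generic shapes. A topology is a set of $q$ triangles on $n$ agents. It is called *shape-universal* if it is triangularly angle rigid whenever the agents' hand points are distinct and none of its triangles is degenerate. Three main results are proved. First, if the sensing graph is planar or $q\le n-1$, a topology is shape-universal exactly when its triangles can be glued into one cluster along pairs of agents. This criterion fails for a nonplanar topology with $q=n$. Second, deciding shape-universality in general is coNP-hard. Third, when any agent can sense any other, two kinds of sparse random topologies are shape-universal with probability tending to one, although gluing never joins more than four agents. It suffices that each agent draws two triangles and a fixed positive fraction of the agents draws a third. A uniformly random sequence of triangles becomes shape-universal at the step when it covers the last agent.

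## I. INTRODUCTION

A formation controller relies on a sensing topology that determines the desired shape. Angle constraints are attractive for this purpose because they need no common reference frame and leave the position, orientation and size of the team to the leaders [1], [2]. When the angles are grouped into triangles, each triangle gives a linear equation in the positions [3], and global stabilization becomes possible [4]. Le-Phan, Fan, Nguyen and Xie [5] recently used this structure to steer the hand points of underactuated planar agents under disturbances.

The definition of rigidity in [3], [5] refers to generic configurations, whose coordinates are algebraically independent. Graphical conditions for complex Laplacian control are generic as well [6]. The shapes requested in practice, such as squares, grids and regular polygons, are not generic. Section IV gives a generically rigid topology that fails at the regular hexagon. A rank computation checks one shape, but a team that may be assigned new shapes needs a guarantee for all of them. The guarantees of this kind known to us come from sequential constructions, such as the triangulated Laman graphs of [1].

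This paper asks whether such constructions are necessary. A natural form of them, called gluing below, is shown to be necessary and sufficient for planar sensing graphs and for topologies with at most $n-1$ triangles (Theorem 1). In general, no efficiently checkable construction can be necessary and sufficient unless NP = coNP (Theorem 2). Nevertheless, slightly more than two random triangles per agent serve all shapes simultaneously with high probability (Theorem 3). The shape may even be chosen after the topology is revealed. Finally, the hand-point offsets of underactuated agents can repair any generically rigid topology at a given shape. Limited sensing range and collision avoidance are not modeled.

The proofs use a correspondence with point–line configurations that is classical in scene analysis, where Whiteley [7] determined the generic rank of the same matrix. Castravet and Tevelev [8] studied its determinant and constructed planar realizations of irreducible hypertrees. Their work is the closest predecessor of Theorem 1 and corresponds to its case $q=n-2$. Removing points of low degree is an idea of Steinitz (see [9]). Theorem 2 is in the spirit of the realizability results of [10], [11], although its reduction is direct. The degree counting behind Theorem 3 is related to zero-pattern bounds [12], [13] and their use for matroids [14]. Nongeneric flexibility under distance constraints is studied in [15].

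Section II states the problem, and Section III contains the results and proofs. Section IV works out two examples, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

**Notation:** The plane is identified with $\mathbb C$, with imaginary unit $\mathrm j$. The agents form a set $\mathcal V$ of size $n\ge3$. The all-ones vector is $\mathbf 1$, and $(x)_+=\max\{x,0\}$. Logarithms are natural. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

### A. Agent Model

Agent $i$ has position $p_i$, heading $\psi_i$ and hand point $h_i=p_i+l_ie^{\mathrm j\psi_i}$, where $l_i>0$. As in [5], feedback linearization through the surge force and yaw moment gives each follower the dynamics

$$\ddot h_i=\nu_i+\zeta_i(t),\tag{1}$$

with input $\nu_i$ and bounded disturbance $\zeta_i$. All tracking statements concern the hand points, and the remaining internal states are assumed to have no finite escape time.

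For a desired shape $z\in\mathbb C^n$, the target is $h^*(t)=z+v_0t\mathbf 1$ with constant $v_0$. Two agents are leaders and follow the target exactly.

### B. Triangular Angle Rigidity and Problem Formulation

A *topology* $\mathcal T$ is a set of $q$ triples of agents, called triangles. Its *sensing graph* consists of the sides of these triangles. A shape $z$ is *admissible* if its entries are distinct and no triangle of $\mathcal T$ lies on a real line.

A nondegenerate triangle $(u_i,u_j,u_k)$ has the same signed angles as $(z_i,z_j,z_k)$ exactly when

$$\det\begin{bmatrix}1&z_i&u_i\\1&z_j&u_j\\1&z_k&u_k\end{bmatrix}=0.\tag{2}$$

Up to a nonzero complex factor, this is the angle-induced linear constraint of [3]. Stacking (2) over $\mathcal T$ gives $R(z)u=0$, where $R(z)\in\mathbb C^{q\times n}$.

The topology is *rigid at* an admissible $z$ if $\ker R(z)=\operatorname{span}\{\mathbf 1,z\}$. This is the real rank condition $2n-4$ of [3], [5]. The topology is *generically rigid* if it is rigid at some admissible shape, and hence at almost all of them.

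**Definition 1:** A topology is *shape-universal* if it is rigid at every admissible shape.

Let $L=R(z)^{\mathsf H}R(z)$. For (1), the first control law of [5] can be put in the form

$$\begin{aligned}s_i&=\dot h_i+k_P(Lh)_i+k_I\int_0^t(Lh)_i\,d\tau,\\ \nu_i&=-ks_i-\gamma\frac{s_i}{|s_i|}-k_P(L\dot h)_i-k_I(Lh)_i,\end{aligned}\tag{3}$$

with $k,k_P,k_I>0$ and $\gamma>\sup_{i,t}|\zeta_i(t)|$. Solutions are taken in the sense of Filippov. The first half of the next lemma is the argument of [5].

**Lemma 1:** Let $z$ be admissible. If $\mathcal T$ is rigid at $z$, then (3) gives $h-h^*\to0$ exponentially from every initial state. Otherwise, infinitely many admissible shapes have the same angles and leader positions as $z$. No controller that knows the target only through these data can track all of them.

*Proof:* In the rigid case, a kernel vector that vanishes at both leaders is zero, so the follower block $L_{ff}$ is positive definite. Since $\dot s_i=-ks_i-\gamma s_i/|s_i|+\zeta_i$, the vector $s$ decays exponentially. The follower error $\tilde h$ and the variable $\xi=\int_0^tL_{ff}\tilde h\,d\tau+v_0\mathbf 1/k_I$ satisfy

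$$\dot{\tilde h}=-k_PL_{ff}\tilde h-k_I\xi+s,\qquad\dot\xi=L_{ff}\tilde h .$$

The state matrix of this system is Hurwitz.

In the other case, $\ker R(z)$ has dimension at least three, so it contains some $u\ne0$ that vanishes at both leaders. The shapes $z+cu$ with small $c\in\mathbb C$ have the stated property. ∎

Tracking of every admissible shape therefore reduces to the following problem.

**Problem 1:** Determine which topologies are shape-universal.

We will also use Bézout's inequality in the following form.

**Lemma 2** [12]: Let $Y\subseteq\mathbb C^d$ be an irreducible algebraic variety. Let $f$ be a polynomial of degree at most two that does not vanish identically on $Y$. Then the irreducible components of $Y\cap\{f=0\}$, if there are any, have dimension $\dim Y-1$, and their degrees sum to at most $2\deg Y$.

## III. MAIN RESULTS

### A. From Shapes to Point–Line Drawings

From now on, *line* and *collinear* refer to complex lines in $\mathbb C^2$. A *drawing* of a family of subsets of $\mathcal V$ is an injective map $P:\mathcal V\to\mathbb C^2$ under which every set of the family is collinear. It is *flat* if all of $\mathcal V$ is collinear. Drawings may also be built in the projective plane, since the line at infinity can be chosen to miss finitely many points.

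**Lemma 3:** A topology is shape-universal if and only if all its drawings are flat. If it is not shape-universal, it fails at a shape in which no three agents lie on a real line.

*Proof:* If $z$ is admissible and $u\in\ker R(z)\setminus\operatorname{span}\{\mathbf 1,z\}$, then $P_i=(z_i,u_i)$ is a nonflat drawing by (2).

Conversely, take a nonflat drawing $P_i=(x_i,y_i)$, with linear coordinates chosen so that the $x_i$ are distinct. Choose $c\in\mathbb C$ on no circle or real line through three of the $x_i$, and put

$$z_i=\frac1{x_i-c},\qquad u_i=\frac{y_i}{x_i-c}.$$

The inversion sends only circles and real lines through $c$ to real lines. Hence no three $z_i$ lie on a real line. Moreover, $(1,z_i,u_i)$ is proportional to $(x_i-c,1,y_i)$, so the points $(z_i,u_i)$ have the same collinear triples as $P$. Thus $u\in\ker R(z)\setminus\operatorname{span}\{\mathbf 1,z\}$. ∎

### B. Planar and Sparse Topologies

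Start from the triangles of $\mathcal T$. Whenever two sets share at least two agents, replace them by their union. Call this operation *gluing*, and call the final sets *clusters*. The clusters do not depend on the order of gluing, because by induction every set formed in one run lies in a final set of any other run.

The topology is *gluable* if $\mathcal V$ is a cluster. This can be checked in polynomial time.

**Theorem 1:** Suppose that the sensing graph is planar, or that $q\le n-1$. Then $\mathcal T$ is shape-universal if and only if it is gluable.

The proof needs two existence results for drawings. A *line system* $\mathcal C$ on a finite set $V$ is a family of subsets of size at least three, called *blocks*, any two of which share at most one point. The clusters form a line system. The *degree* of a point is the number of blocks containing it.

The restriction of $\mathcal C$ to $S\subseteq V$ consists of the sets $C\cap S$ of size at least three. Define

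$$I(S)=\sum_{C:\,|C\cap S|\ge3}|C\cap S|,\qquad E(S)=\sum_{C}(|C\cap S|-2)_+ ,$$

so that $I(S)\le3E(S)$. A drawing is *exact* if each of its collinear triples lies in a block.

The following observation is used twice.

*Extension step.* If $v$ has degree at most two, every exact drawing of the restriction to $V\setminus\{v\}$ extends to a drawing of $\mathcal C$.

Indeed, for each block $C$, the points already drawn on the line spanned by $C\setminus\{v\}$ are exactly those of $C\setminus\{v\}$. Distinct blocks therefore have distinct lines. If $v$ has degree two, its two lines meet at an unused projective point, and we put $v$ there. If its degree is smaller, infinitely many positions are available.

**Lemma 4:** If $I(S)\le3|S|-4$ for all $S\subseteq V$ with $|S|\ge3$, then $\mathcal C$ has an exact drawing.

*Proof:* We use induction on $|V|$, the case $|V|\le2$ being trivial. Since $I(V)<3|V|$, some point $v$ has degree at most two. By induction and the extension step, $\mathcal C$ has drawings that are exact on $V\setminus\{v\}$. Among them choose $P$ with the fewest collinear triples.

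Suppose that a collinear triple $\{v,a,b\}$ lies in no block. Let $B$ be the set of all points on its line. By exactness, $B\setminus\{v\}$ is either the pair $\{a,b\}$ or a block. Form $\mathcal C'$ by adding $B$ to $\mathcal C$ and, in the second case, removing $B\setminus\{v\}$. The blocks of $\mathcal C'$ lie on distinct lines, and its count $I'$ satisfies $I'(S)\le I(S)+3$.

In each $C\in\mathcal C'$ fix two base points other than $v$. Express the collinearity of $C$ by $|C|-2$ determinant equations, one for each remaining point. These are equations for $\mathcal C$ together with one extra equation, which puts $v$ on the line of $B\setminus\{v\}$. We claim that their differentials at $P$ are linearly independent.

Let $\lambda_C$ be a nonzero linear form that is constant on the line of $C$. If $x,y$ are the base points and $P_i=(1-t)P_x+tP_y$, the differential of the equation for $i$ is a nonzero multiple of

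$$\lambda_C\big(dP_i-(1-t)\,dP_x-t\,dP_y\big).$$

A nontrivial combination of the differentials for $C$ therefore has the form $\sum_{i\in C}\omega^C_i\lambda_C(dP_i)$, where $\omega^C\ne0$ is an affine dependence among the points of $C$. Since these points are distinct, $\omega^C$ has at least three nonzero entries.

A nontrivial relation among all the differentials would give

$$\sum_{C\ni i}\omega_i^C\lambda_C=0\quad\text{for every point }i,$$

with some $\omega^C\ne0$. Distinct lines through a point have nonproportional forms. Thus every point in the union $S$ of the supports of the $\omega^C$ lies in at least three supports. This gives $3|S|\le I'(S)\le3|S|-1$, which is impossible. The claim follows.

By the implicit function theorem, there are configurations arbitrarily close to $P$ that satisfy the equations for $\mathcal C$ and violate the extra one. A sufficiently close one is injective and has no new collinear triple. This contradicts the choice of $P$. ∎

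**Lemma 5:** Suppose that $|V|\ge3$, that $V$ is not a block, and that $E(S)\le|S|-1$ for every nonempty $S\subseteq V$. Then $\mathcal C$ has a nonflat drawing.

*Proof:* We use induction on $|V|+|\mathcal C|$. If some point has degree zero, put it off a line that contains all the others.

If $v$ has degree one and lies in $C$, then $|V|\ge4$. The set $V\setminus\{v\}$ is not a block, because it shares two points with $C$. Draw the restriction by induction, and put $v$ at an unused point on the line of $C\setminus\{v\}$.

Now let all degrees be at least two. Call $S$ *full* if $|S|\ge2$ and $E(S)=|S|-1$. Suppose that a full proper subset exists, and let $S$ be a maximal one.

If a block had two points in $S$ and a point $x\notin S$, then $S\cup\{x\}$ would be full and hence equal to $V$. This would give $E(V)=E(S)+\deg x\ge|V|$, which is excluded. So every block lies inside $S$ or meets it in at most one point.

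At least two blocks lie inside $S$, since $S$ is full. Replace all of them by the single block $S$. This gives a line system with fewer blocks, whose count we call $E'$. If $|X\cap S|\le1$, then $E'(X)=E(X)$. Otherwise,

$$E'(X)\le E'(X\cup S)-|S\setminus X|=E(X\cup S)-1-|S\setminus X|\le|X|-2 .$$

By induction the new system has a nonflat drawing, which is also a drawing of $\mathcal C$.

It remains to treat the case with no full proper subset. Since $I(V)\le3E(V)<3|V|$, some point $v$ has degree two. Every $S\subseteq V\setminus\{v\}$ with $|S|\ge3$ satisfies $I(S)\le3E(S)\le3|S|-6$. Lemma 4 and the extension step give a drawing in which the two blocks through $v$ lie on distinct lines. ∎

*Proof of Theorem 1:* Two collinear sets that share two distinct points lie on one line. So every cluster is collinear in every drawing, and gluable topologies are shape-universal by Lemma 3.

For the converse, suppose that $\mathcal T$ is not gluable. An agent that belongs to no triangle immediately gives a nonflat drawing. We may therefore assume that there are at least two clusters.

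*Case 1: $q\le n-1$.* Suppose that $\mathcal T$ is shape-universal, and fix an admissible $z$. Let $W_S$ be the space of row vectors supported on $S$ that annihilate $\mathbf 1$ and $z$. Its dimension is $(|S|-2)_+$. The rows of $R(z)$ span $W_{\mathcal V}$, so the summation map $\bigoplus_CW_C\to W_{\mathcal V}$ over the clusters is onto.

Gluing never increases $\sum_C(|C|-2)$. Hence $E(\mathcal V)\le q\le n-1$, and the kernel of the summation map has dimension at most one. Restricting the map to $\bigoplus_CW_{C\cap S}\to W_S$ gives $E(S)\le|S|-1$ for $|S|\ge2$, and this inequality is trivial for $|S|=1$. Lemma 5 now gives a nonflat drawing, contradicting Lemma 3.

*Case 2: the sensing graph is planar.* Embed it in the sphere. For a cluster $C$, let $G_C$ be the union of the sides of its triangles. By induction on the gluing, $G_C$ is 2-connected, so its faces are open discs bounded by cycles.

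For another cluster $C'$, the graphs $G_C$ and $G_{C'}$ meet in at most one point. Removing that point leaves $G_{C'}$ connected, so the remainder lies in a single face of $G_C$. We say that this face *contains* $C'$.

Among all pairs of a cluster $C$ and a face $\Phi_0$ of $G_C$ that contains some cluster, choose one for which $\Phi_0$ contains the fewest. Let these clusters be $C_1,\dots,C_r$. Let $\Phi_i$ be the face of $G_{C_i}$ that contains $C$.

Any other face of $G_{C_i}$ avoids $G_C$ and has boundary points in $\Phi_0$, so it is a subset of $\Phi_0$. It does not contain $C_i$, so by minimality it contains no cluster. Hence $\Phi_i$ contains every $C_j$ with $j\ne i$.

Let $D_i$ be the closed disc complementary to $\Phi_i$, for $0\le i\le r$. For $i\ne j$, the interior of $D_i$ avoids the boundary of $D_j$, and $D_i$ has points in $\Phi_j$. The interior of $D_i$ therefore lies in $\Phi_j$. So the discs meet only on their boundaries.

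Let $C_0$ be the set of all agents in $D_0$. Then $\{C_0,\dots,C_r\}$ is a line system, and every triangle lies in one of its blocks. Its point–block incidence graph is planar. To see this, place a node inside each disc and join it to the shared agents on the boundary. The other agents are leaves of the incidence graph.

Fix $S$ with $|S|\ge3$. In the incidence graph of the restriction to $S$, replace each block node by a cycle through its neighbors in their cyclic order. The result is a planar graph on $S$ with $I(S)$ edges. It is simple, because two blocks share at most one point. Euler's formula gives $I(S)\le3|S|-6$.

Lemma 4 provides an exact drawing. It is nonflat because there are at least two blocks, and Lemma 3 completes the proof. ∎

### C. General Topologies

**Theorem 2:** For every fixed $\varepsilon>0$, deciding shape-universality is coNP-hard, even among generically rigid topologies with $q\le n+n^\varepsilon$.

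*Proof:* Graph 4-colorability is NP-complete [16]. From a nonempty graph $H$ we build, in polynomial time, a topology that has a nonflat drawing exactly when $H$ is 4-colorable.

Take three *corner* agents and three classes $A,B,C$ of other agents, one class for each pair of corners. Every agent of a class forms a triangle with that pair of corners. All further triangles are *transversal*, meaning that they contain one agent from each class.

A drawing is nonflat exactly when the corners are not collinear. Make the corners the coordinate points of the projective plane. The agents of the three classes then have the forms

$$(0:1:-a),\qquad(-b:0:1),\qquad(1:-c:0),$$

with $a,b,c\ne0$. The determinant of these three points is $1-abc$. Thus a nonflat drawing exists exactly when the agents can be given nonzero values, distinct within each class, with $abc=1$ on every transversal triangle. We use the same letter for an agent and its value.

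For agents $a_1,\dots,a_4\in A$ with $a_1\ne a_2$ and $a_1\ne a_3$, the relation $a_1a_4=a_2a_3$ can be imposed by adding four new agents $b,b',c,c'$ and the triangles

$$\{a_1,b,c\},\quad\{a_2,b,c'\},\quad\{a_3,b',c\},\quad\{a_4,b',c'\}.$$

These triangles force the relation. Conversely, if the relation holds, the values

$$b=t,\quad b'=a_1t/a_3,\quad c=1/(a_1t),\quad c'=1/(a_2t)$$

satisfy all four. They have $b\ne b'$ and $c\ne c'$, and they avoid all earlier values for all but finitely many $t$.

For each vertex $v$ of $H$, create agents $a_{v,i}$ for $i\in\mathbb Z_5$, and impose $a_{v,i}a_{v,i+2}=a_{v,i+1}^2$. The ratio $x_v=a_{v,i+1}/a_{v,i}$ is then independent of $i$, so $x_v^5=1$. Distinctness makes $x_v$ one of the four primitive fifth roots of unity.

For each edge $f=vw$, create agents $a_f,a_{f,v},a_{f,w}$. Impose $a_{v,0}a_{f,v}=a_{v,1}a_f$ and the corresponding relation for $w$. These agents have the values $a_f$, $x_va_f$ and $x_wa_f$, so distinctness forces $x_v\ne x_w$.

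A nonflat drawing thus gives a proper 4-coloring. Conversely, a proper 4-coloring gives distinct values for generic choices of the $a_{v,0}$ and $a_f$, and hence a nonflat drawing.

To check generic rigidity, let $u\in\ker R(z)$ vanish at the two corners of class $A$. Its value at the third corner determines all of $u$. If $u\ne0$, normalize that value to one. On a transversal triangle, $u_a=0$, while $u_b$ and $u_c$ are nonconstant affine functions of $z_b$ and $z_c$, respectively. The determinant (2) is affine in $z_a$ with coefficient $\pm(u_b-u_c)$, so it is nonzero for generic $z$. Hence $u=0$ at generic shapes.

Finally, an additional agent of class $A$ in no transversal triangle raises both $n$ and $q$ by one and changes neither conclusion. Polynomially many such agents give $q\le n+n^\varepsilon$. ∎

**Remark 1:** Unless NP = coNP, shape-universal topologies do not all have certificates of polynomial size that can be verified in polynomial time. Under that assumption, no efficiently checkable construction sequence extends Theorem 1 to all topologies.

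### D. Random Topologies

An agent *draws a triangle* by choosing two other agents uniformly at random. All draws below are independent, and repeated triangles are counted with multiplicity.

**Theorem 3:** Each of the following topologies is shape-universal w.h.p.

1. Fix $0<\eta\le1$. Every agent draws two triangles, and each member of a prescribed set of at least $\eta n$ agents draws a third.
2. Uniformly random triples are added one at a time, up to the first step at which every agent belongs to a triangle.

In both cases, w.h.p. no cluster has more than four agents.

The stopping time in part 2 is the earliest possible, because a topology with an uncovered agent is rigid at no shape. The main difficulty is that there is a continuum of shapes, so a direct union bound is unavailable. The next lemma replaces it by a weighted count of varieties.

**Lemma 6:** Let $F_1,\dots,F_r$ be disjoint sets of at least two agents each, where $r=0$ is allowed, and put $m=\sum_j(|F_j|-2)$. Let $T_1,\dots,T_N$ be independent random triples. Assume that in each triple, given its first two members, the third is uniform among the remaining agents.

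For $0<\delta\le1/2$, consider the event that some injective $P:\mathcal V\to\mathbb C^2$ makes every $F_j$ collinear and puts every $T_t$ on a line containing at most $\delta n$ agents. For every $M\ge2$, its probability is at most

$$2^mM^{2n-m}\left(\delta+\frac{2(1-\delta)}M\right)^N.\tag{4}$$

*Proof:* We maintain a finite list of irreducible varieties in $\mathbb C^{2n}$, each containing an injective configuration. After step $t$, the list covers all injective configurations that meet the requirements on the $F_j$ and on $T_1,\dots,T_t$. Give a variety $Y$ the weight $\deg(Y)M^{\dim Y}$.

Fix two base points in each $F_j$. Collinearity of these sets is expressed by $m$ quadratic equations, each of which confines a different point to a line. The components of their zero set that contain injective configurations have dimension $2n-m$. By Lemma 2, their degrees sum to at most $2^m$. They form the initial list, whose weight is at most $2^mM^{2n-m}$.

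By irreducibility, each listed $Y$ contains an injective configuration $P^Y$ whose collinear triples are exactly the triples that are collinear throughout $Y$. When $T_t$ is revealed, update $Y$ as follows.

- If $T_t$ is not collinear in $P^Y$, intersect $Y$ with the quadric expressing its collinearity. Keep the components that contain injective configurations. By Lemma 2, the weight is multiplied by at most $2/M$.
- If $T_t$ lies on a line of $P^Y$ with more than $\delta n$ agents, delete $Y$. Those agents are collinear in every injective member of $Y$, so no such member meets the requirement.
- Otherwise, keep $Y$.

Given the past and the first two members of $T_t$, the last case has probability at most $(\delta n-2)_+/(n-2)\le\delta$. Each step therefore multiplies the expected total weight by at most $\delta+2(1-\delta)/M$. A nonempty list has weight at least one, so Markov's inequality gives (4). ∎

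Lines with many agents need a separate argument. Call $F\subseteq\mathcal V$ *closed* if no triangle has exactly two members in $F$. In a nonflat drawing, the agents on any line form a closed proper subset.

**Lemma 7:** Let every agent draw two triangles. There is an absolute constant $\theta<1$ such that, for every fixed $\delta>0$, w.h.p. every closed set $F\ne\mathcal V$ with $|F|\ge\delta n$ contains at most $\theta|F|$ triangles.

*Proof:* Write $f=|F|=\beta n$ and $\sigma=1-\beta$. The entropy bound for binomial coefficients, together with $-\sigma\log\sigma\le\beta-\beta^2/2$, gives

$$\binom nf\le\big(\beta^{-1}e^{1-\beta/2}\big)^f.\tag{5}$$

If $F$ is closed, each pair chosen by a member of $F$ has both or neither of its agents in $F$. No pair chosen by an outside agent lies entirely in $F$.

First let $\delta\le\beta\le1/2$, and put $x=\sigma^2/\beta^2\ge1$. Weight each outcome in which $F$ is closed by $x$ raised to the number of triangles inside $F$. By Markov's inequality, the probability that $F$ is closed and contains more than $\theta f$ triangles is at most

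$$O_\delta(1)\;x^{-\theta f}(x\beta^2+\sigma^2)^{2f}(1-\beta^2)^{2(n-f)}.$$

The prefactor absorbs the $O(1/n)$ corrections to the individual probabilities. Now use (5) and the bounds $x^{1-\theta}\le\beta^{2\theta-2}$, $\sigma^2\le e^{-2\beta-\beta^2}$ and $1-\beta^2\le e^{-\beta^2}$. The expected number of such sets of size $f$ is at most $O_\delta(1)\,g_\theta(\beta)^f$, where

$$g_\theta(\beta)=4\beta^{2\theta-1}e^{1-9\beta/2+\beta^2}.$$

We have $g_1(\beta)=(4\beta e^{1-4\beta})\,e^{-\beta(1/2-\beta)}$. On $[0,1/2]$ both factors are at most one, and they never equal one together. Since $g_\theta\to g_1$ uniformly as $\theta\to1$, some $\theta<1$ has $\max_{[0,1/2]}g_\theta<1$. For this $\theta$, the sum over $\delta n\le f\le n/2$ tends to zero.

Now let $\beta>1/2$ and $s=n-f\ge1$. In this range $(f-1)/((n-1)(n-2))\ge f/n^2$. Hence $F$ is closed with probability at most $(1-2\beta\sigma)^{2f}(1-\beta^2)^{2s}$. Applying (5) to the complement, the expected number of closed sets of size $f$ is at most

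$$\Big[(1-\beta)(1+\beta)^2e^{(1+\beta)/2-4\beta^2}\Big]^s .$$

The bracket decreases on $[1/2,1]$, from a value below $0.88$ to zero. By dominated convergence, the sum over $s\ge1$ tends to zero. ∎

*Proof of Theorem 3, part 1:* Call the first $2n$ triangles *basic* and the others *extra*. Choose $c>0$ with $4c^{\eta/2}<1$. An extra triangle lies in a given set of at most $cn$ agents with probability at most $c$. So, except with probability $4^nc^{\eta n/2}$, every such set contains fewer than $\eta n/2$ extra triangles.

Put $\kappa=\frac12\min\{(1-\theta)c,\eta/2\}$ and $K=\lceil4/\kappa\rceil$. Choose constants $1/2=\delta_0>\delta_1>\dots>\delta_K>0$ with

$$128\,(1+2/\delta_j)(2\delta_{j+1})^\kappa\le\tfrac12 .\tag{6}$$

W.h.p., both the preceding event and the conclusion of Lemma 7 hold, the latter for the basic triangles and $\delta=\delta_K$. Suppose that they hold and that a nonflat drawing exists.

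By the *size* of a line we mean the number of agents on it. Two lines share at most one agent. For large $n$, there are therefore at most $2/\delta_j$ lines of size greater than $\delta_jn$, and their sizes sum to at most $n+O(1)\le2n$. By the pigeonhole principle, there is a $j<K$ such that the lines with sizes in $(\delta_{j+1}n,\delta_jn]$ have total size at most $\kappa n/2$.

Let $w$ be the total size of the lines larger than $\delta_{j+1}n$. From the lines larger than $\delta_jn$, remove the $O(1)$ agents that lie on two of them. This leaves disjoint collinear sets $F_1,\dots,F_r$ with $r\le2/\delta_j$ and

$$m=\sum_i(|F_i|-2)\ge w-\kappa n .$$

Let $J$ be the set of draws whose triangles lie on lines of size at most $\delta_{j+1}n$. By Lemma 7, it includes at least $2n-\theta w$ basic draws. If $w\ge cn$, this number is at least $2n-w+2\kappa n$. If $w<cn$, then $J$ also includes at least $\eta n/2\ge2\kappa n$ extra draws. In both cases,

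$$|J|\ge2n-w+2\kappa n\ge2n-m+\kappa n.\tag{7}$$

It remains to show that such data are unlikely to exist. Fix $j$, the sets $F_i$ and an index set $J$ satisfying (7). Apply Lemma 6 to the draws in $J$, with $\delta=\delta_{j+1}$ and $M=2/\delta$. A corresponding configuration exists with probability at most

$$2^m(2/\delta)^{2n-m}(2\delta)^{2n-m+\kappa n}\le16^n(2\delta_{j+1})^{\kappa n}.$$

There are at most $(1+2/\delta_j)^n$ choices of the sets $F_i$ and at most $8^n$ choices of $J$. By (6), the total probability is at most $K2^{-n}$. Thus w.h.p. every drawing is flat, and Lemma 3 applies. ∎

*Proof of Theorem 3, part 2:* By the coupon collector estimate, the stopping time is $(1/3+o(1))n\log n$ w.h.p. In particular, it lies between $t_0=\lceil0.3\,n\log n\rceil$ and $t_1=\lceil n\log n\rceil$.

Apply Lemma 6 to the first $10n$ triples, with $m=0$, $\delta=1/2$ and $M=4$. Except with probability $16^n(3/4)^{10n}<0.91^n$, every drawing has a line with more than $n/2$ agents.

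If such a drawing is nonflat, the set $S$ of agents off that line has size $1\le s<n/2$, and no triangle has exactly one member in $S$. A random triple has exactly one member in $S$ with probability

$$\pi_s=s\binom{n-s}2\Big/\binom n3\ge\frac{3s}n\Big(1-\frac sn\Big)^2 .$$

So the expected number of such sets is at most $(en/s)^se^{-\pi_st_0}$. This is at most $(en^{-0.06})^s$ for $n^{1/4}<s\le n/20$, and at most $(20e\,n^{-0.22})^s$ for $n/20<s<n/2$.

For $s\le n^{1/4}$, we also use the fact that every member of $S$ is covered. At least $b=\lceil s/3\rceil$ of the first $t_1$ triples must have two or more members in $S$. The expected number of sets with both properties is at most

$$n^s\left(\frac{3s^2t_1}{n^2}\right)^{b}e^{-\pi_s(t_0-b)}\le n^{s(1-1/6-0.9+o(1))}=n^{-s(1/15-o(1))}.$$

These bounds sum to $o(1)$, so w.h.p. every drawing is flat. ∎

*Proof of the statement on clusters:* The first set of more than four agents created by gluing has $a\in\{5,6\}$ agents and contains at least $a-2$ distinct triangles. In part 1, and among the first $t_1$ triples of part 2, the expected number of such sets is

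$$O\big(n^a(n^{-2}\log n)^{a-2}\big)=o(1).\qquad∎$$

### E. Restoring Rigidity Through the Hand-Point Offsets

A topology that is only generically rigid may fail at a required arrangement of the hulls. The offsets $l_i$ are design parameters, and they provide enough freedom to avoid this failure.

**Proposition 1:** Let $\mathcal T$ be generically rigid, let $p\in\mathbb C^n$ be an admissible arrangement of the hulls, and let $l_0>0$. For almost every $l\in\mathbb R^n$ near $l_0\mathbf 1$, the shape $p+e^{\mathrm j\psi}l$ is admissible and $\mathcal T$ is rigid at it for every common heading $\psi$.

*Proof:* Equal offsets only translate $p$, so admissibility holds for all $\psi$ when $l$ is near $l_0\mathbf 1$. Some minor $Q$ of $R$ of order $n-2$ is a nonzero homogeneous polynomial. For almost every real unit vector $d$, we have $Q(d)\ne0$. The polynomial $t\mapsto Q(p+td)$ then has finitely many complex roots. Hence only finitely many $\rho>0$ satisfy $Q(p+e^{\mathrm j\psi}\rho d)=0$ for some $\psi$. Integration in polar coordinates proves the claim. ∎

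## IV. EXAMPLES

**Example 1 (regular hexagon):** Let $z_k=e^{\mathrm j\pi k/3}$ for $k=0,\dots,5$, and take the triangles

$$\{5,0,1\},\quad\{1,2,3\},\quad\{3,4,5\},\quad\{0,2,4\}.$$

This topology is generically rigid by the argument in Theorem 2, with corners $1,3,5$. It is not gluable, so Theorem 1 predicts a failing shape.

The hexagon is such a shape. The vertices of each triangle have product one, so they are the roots of a polynomial $t^3-at^2+bt-1$. Hence $u_k=z_k^2-z_k^{-1}$ equals $az_k-b$ on that triangle, and $R(z)u=0$. The vector $u$ vanishes at the even agents, and $u_3=2$.

With leaders $0$ and $2$, every shape $z+cu$ with small $c$ therefore satisfies all the angle constraints. Geometrically, this is Napoleon's theorem: the first three triangles force the fourth to be equilateral.

**Example 2 (Fano plane):** Take seven agents and the triangles $\{i,i+1,i+3\}$ modulo $7$. No two triangles share a side, so no gluing is possible. Nevertheless, every drawing is flat.

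If a triple other than these seven is collinear, then all agents are collinear, because that triple generates the Fano plane. Otherwise, the four agents outside one triangle can be placed at $(1:0:0)$, $(0:1:0)$, $(0:0:1)$ and $(1:1:1)$. That triangle must then consist of $(1:1:0)$, $(1:0:1)$ and $(0:1:1)$. Their determinant is $-2$, a contradiction.

Attaching further agents to a fixed pair gives, for every $n\ge7$, a shape-universal topology with $q=n$ that is not gluable. The bound $q\le n-1$ in Theorem 1 is therefore sharp.

## V. CONCLUSION

For planar sensing graphs and for topologies with at most $n-1$ triangles, gluability decides whether every admissible shape can be tracked from its angle constraints and two leaders. For general topologies the question is coNP-hard. Without range limits, $(2+\eta)n$ triangles chosen independently by the agents serve all admissible shapes with high probability. It remains open whether exactly two random triangles per agent suffice, and how the convergence rate depends on the shape.
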